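# Nondegeneracy of the Lloyd Map and Avoidance of Strict Saddles for Gaussian Mixtures and Fine Tessellations of Convex Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for the Lloyd algorithm identify its limits as centroidal Voronoi tessellations (CVTs), which may be saddle points of the quantization energy. We prove, in two settings, that the unmodified algorithm converges from almost every initial configuration to a CVT at which the Hessian of the energy is positive semidefinite. The first is any finite mixture of nondegenerate Gaussians on $\mathbb R^d$, $d\ge2$, with any number of generators. The second is the constant density on any convex polygon, provided the initial energy is below a threshold that depends only on the polygon. For a continuous positive density $\rho$ on a convex polygon, strict saddles are also avoided at low energy for $\rho+t$, for all but countably many $t\ge0$. The main step is to prove that the Jacobian of the Lloyd map has the largest possible rank almost everywhere in these settings.

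**Key words.** Centroidal Voronoi tessellations, quantization, Lloyd algorithm, saddle points, Gaussian mixtures

**AMS subject classifications.** 65D99, 65K10, 94A29

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a closed convex domain with a positive density $\rho$ of finite second moment. Let $\hat\Omega^n$ be the set of tuples $Z=(z_1,\dots,z_n)$ of distinct interior points. The Voronoi cell $V_i$ consists of the points of $\Omega$ for which $z_i$ is a nearest generator. Its mass, its centroid and the quantization energy are
$$m_i=\int_{V_i}\rho,\qquad c_i=\frac1{m_i}\int_{V_i}x\rho(x)\,dx,\qquad \mathcal G(Z)=\int_\Omega\min_i|x-z_i|^2\rho(x)\,dx .$$

**Definition 1.1.** A configuration $Z$ is a *CVT* if $z_i=c_i$ for all $i$. A CVT is *stable* if $\nabla^2\mathcal G(Z)$ is positive semidefinite, and is a *strict saddle* otherwise.

**Algorithm 1.1** (Lloyd [12]). Given $Z^0\in\hat\Omega^n$, set $Z^{k+1}=T(Z^k)$, where $T(Z)=(c_1,\dots,c_n)$.

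Building on [3], Emelianenko, Ju and Rand [5] showed that generators cannot collide on a bounded convex domain, so that every limit point is a CVT. Pagès and Yu [14] extended this to bounded orbits on unbounded domains. Portales, Cazelles and Pauwels [15] obtained convergence to a single CVT for globally subanalytic densities with compact convex support.

The algorithm is run in order to minimize $\mathcal G$, however, and a CVT need not be a local minimizer. Saddles occur already for two generators in a square [4]. None of these theorems says whether the algorithm escapes them. This question also underlies the use of results on local minima of population $k$-means, such as [16], to explain what the algorithm computes.

There is a standard approach. The points that remain near an unstable fixed point form a Lebesgue null set [6], and one pulls this set back along the iteration. Lee et al. [10] did so for maps with invertible Jacobian, and Jin et al. [7] for a damped EM algorithm. Musat and Boumal [13] showed that invertibility almost everywhere suffices, and that without it an open set can be sent to a saddle. Their Fubini argument applies to the damped map $(1-\theta)Z+\theta T(Z)$ for almost every $\theta$, but gives no information at $\theta=1$. Attali [2] studies the exclusion of saddles under persistent noise. We know of no such result for the Lloyd algorithm itself with an arbitrary number of generators in dimension $d\ge2$.

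The difficulty is that $DT$ can be singular on open sets. This happens when a polygon is cut into strips, and it happens everywhere when $n\le d+1$. Moreover, the formula for $T$ changes with the combinatorial type of the tessellation, so every type has to be treated.

We prove the required nondegeneracy in two settings. For the constant density on a convex polygon we treat all tessellations with sufficiently small cells. There $T$ is piecewise rational, and we continue each piece to nearly collinear configurations, where the linearized equations become triangular. For Gaussian mixtures on $\mathbb R^d$, $d\ge2$, we show that the Gaussian measures of the Voronoi faces are algebraically independent, apart from the total mass. They can therefore be replaced by convenient weights. In both settings almost every orbit converges to a stable CVT, under a low-energy assumption in the polygonal case.

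Section 2 linearizes the Lloyd map. Sections 3.1 and 3.2 treat polygons, Sections 3.3 and 3.4 treat Gaussian mixtures, and Section 3.5 contains the main theorem. Open questions are listed in Section 4.

## 2. Preliminaries

Throughout, $\rho$ is either continuous and positive on a convex polygon or a Gaussian mixture on $\mathbb R^d$. Put $a_i(x)=z_i\cdot x-|z_i|^2/2$, so that $V_i$ is the set where $a_i$ is largest. Let $P_i=m_i(c_i,1)$. For an affine function $g$ write $g[P_i]=\int_{V_i}g\rho$, which is linear in $P_i$. For the facet $F_{ij}=V_i\cap V_j$ and tuples $f,g$ of affine functions, set
$$\langle h\rangle_{ij}=\frac1{|z_i-z_j|}\int_{F_{ij}}h\rho,\qquad Q(f,g)=\sum_{i<j}\langle (f_i-f_j)(g_i-g_j)\rangle_{ij}.$$

Suppose $z_i$ moves with velocity $v_i$, and put $f_i=v_i\cdot(x-z_i)$. Then $F_{ij}$ moves out of $V_i$ with normal velocity $(f_i-f_j)/|z_i-z_j|$, so
$$\sum_i g_i[\dot P_i]=Q(f,g).\tag{2.1}$$
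The moments are locally Lipschitz in $Z$. The facet integrals are continuous, because two bisectors of one generator never coincide and no bisector contains a side of $\Omega$. Hence $T$ is $C^1$; compare [4, 11].

Since $\partial\mathcal G/\partial z_i=2m_i(z_i-c_i)$, at a CVT we have $\nabla^2\mathcal G=2M(I-DT)$, where $M$ is the diagonal mass matrix. Thus $DT$ has an eigenvalue greater than $1$ at a strict saddle.

**Lemma 2.1.** *$DT(Z)$ is singular if and only if there are affine functions $g_1,\dots,g_n$, not all zero, such that for every $i$*
$$g_i[P_i]=0,\tag{2.2}$$
$$\sum_j\langle (x-z_i)(g_i-g_j)\rangle_{ij}=0.\tag{2.3}$$

*Proof.* Equation (2.2) says that $g_i=w_i\cdot(x-c_i)$ for some $w_i$, and then $g_i[\dot P_i]=m_iw_i\cdot\dot c_i$. By (2.1), equation (2.3) says that $(m_iw_i)_i$ annihilates the range of $DT$. ∎

We denote the determinant of the square system (2.2)–(2.3) by $\Delta(Z)$.

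The next lemma is the argument of [10, 13], adjusted to allow some singular Jacobians. Call a set *saturated* if it equals $U\cap T^{-1}(A)$ with $U$ open and $A$ Borel.

**Lemma 2.2.** *Let $O\subset\hat\Omega^n$ be open with $T(O)\subset O$. Suppose that $O\cap T^{-1}(W)$ is null for every saturated null set $W\subset O$. Then the points of $O$ whose iterates converge to a strict saddle in $O$ form a null set.*

*Proof.* A fixed point of a $C^1$ map with an eigenvalue of modulus greater than $1$ has an open neighborhood $U$ for which $W=\bigcap_{k\ge0}T^{-k}(U)$ is null ([6, Theorem 5.1]; see [13, Theorem 5]). Countably many such $U\subset O$ cover the strict saddles in $O$. An orbit converging to one of these saddles enters one of the sets $W$. Each $W=U\cap T^{-1}(W)$ is saturated, and so are its successive preimages in $O$. All of them are therefore null. ∎

## 3. Avoidance of Strict Saddles by the Lloyd Iteration

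We work under one of the following assumptions.

**Assumption 3.1.** $\Omega\subset\mathbb R^2$ is a bounded convex polygon and $\rho\equiv1$.

**Assumption 3.2.** $\Omega=\mathbb R^d$ with $d\ge2$, $n\ge2$, and $\rho=\sum_\alpha w_\alpha\rho_\alpha$ is a finite mixture of distinct Gaussian densities. The weights are positive with sum $1$, the means are $\mu_\alpha$, and the covariances $\Sigma_\alpha$ are positive definite.

### 3.1. Some lemmas for polygons

Let Assumption 3.1 hold. Call a tessellation *fine* if every cell has diameter less than a small constant $\delta=\delta(\Omega)$. We require that no set of diameter $\delta$ meet two parallel sides. The only other use of smallness is in Lemma 3.2, where it keeps $O(\delta)$-neighborhoods of the midpoints of sides away from the other sides.

Outside a proper algebraic set of configurations, the combinatorial type is locally constant and every vertex is one of the following: a corner of $\Omega$ in one cell, a point of a side in two cells, or an interior point in three cells. Fix a fine tessellation of this kind.

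For this type, the vertices and the coefficients of (2.2)–(2.3) are rational functions of $Z$. We use these rational functions for all $Z$ at which they are defined, even when they no longer describe a Voronoi tessellation. Cells are then oriented closed polygonal lines, and integrals over them are given by Green's formula. In coordinates $(x,y)$, with $z_i=(t_i,h_i)$,
$$\langle f\rangle_{ij}=\frac1{h_i-h_j}\int_{F_{ij}}f\,dx,\tag{3.1}$$
where the edge is oriented as part of $\partial V_i$.

We first order the cells, using the actual tessellation. Choose a side $E$ and call the sides parallel to it *vertical*. A set of cells is *anchored* if it meets a nonvertical side.

Let $K$ be a connected set of cells meeting $\partial\Omega$. A *gap* is a component of the remaining cells, and its *front* is the union of the edges it shares with $K$. Each component of a front separates $\Omega$. Since $K$ and the gap are connected, the front of an anchored gap is a single arc with both ends on $\partial\Omega$.

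A vertex is *active* if exactly one of its cells lies outside $K$ and it is either interior or in the relative interior of a vertical side. That outside cell is a *candidate*.

**Lemma 3.1.** *Let $i$ be a candidate in an anchored gap $R$. The cells of the unanchored components of $R\setminus\{i\}$, followed by $i$, can be adjoined to $K$ one at a time so that each is a candidate at its turn and all gaps in $R$ stay anchored. The edges that an adjoined cell shares with the current $K$ form a single path, with at most one end on a vertical side.*

*Proof.* Use induction on the number of cells in unanchored components of $R\setminus\{i\}$. If there are none, adjoin $i$. Otherwise let $B$ be such a component.

The convex function $\max_ja_j-a_i$ vanishes exactly on $V_i$. It attains its maximum over the cells of $B$ at an extreme point $p\notin V_i$ of their convex hull. Two cells at a common vertex fill an angle of at least $\pi$, so $p$ is a vertex of exactly one cell $i'\in B$. Its other cells lie in $K$. Since $B$ is unanchored, $p$ is active.

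The set $R\setminus B$ is connected and anchored. Hence the unanchored components of $R\setminus\{i'\}$ lie in $B\setminus\{i'\}$. Apply the induction hypothesis first to $i'$ and then to $i$.

If an adjoined cell met the front in two separate arcs, it would enclose an unanchored gap between them. If both ends of its path were on vertical sides, they would be on the same side. By convexity the cell would then be an entire unanchored gap. ∎

We call this operation a *move*. The cell $i$ is *leading*, and the other adjoined cells are *buried*. An end of a cell's path is *free* if it is not on a vertical side. The cell of $K$ across the path's edge at a free end is a *parent*. Each adjoined cell has one parent or two distinct parents, since its path contains an active vertex.

After a move, the buried cells touch neither a gap nor a nonvertical side. Thus **a parent of a leading cell is never buried**.

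A *pocket* is a connected set of cells with exactly one outside neighbor, its *root*, such that both the set and its root meet $\partial\Omega$. An anchored gap without active vertices is a pocket. Every pocket contains a corner of $\Omega$. Otherwise its part of $\partial\Omega$ would be a segment with both ends in the convex root.

**Lemma 3.2.** *There is a set of cells $K=\{0,1,\dots,N\}$ with the following properties.*

(a) *Cells $0,1$ share a vertex on $E$, and cells $0,1,2$ share an interior vertex. Cells $3,\dots,N$ are adjoined in this order by moves.*

(b) *No leading cell has two parents in $\{0,1,2\}$.*

(c) *Every gap of $K$ is a pocket.*

(d) *Cell $N$ is leading, has two parents, and has all its neighbors in $K$.*

*Proof.* Take cells $0,1$ meeting on $E$ near its midpoint. Their common edge ends at an interior vertex, with third cell $2$. Suppose that $2$ meets $E$ and that other cells lie between it and the pair, say between $1$ and $2$. Replace the pair by $1$ and the next cell toward $2$. By planarity, the new third cell can meet $E$ only in the same stretch, so the number of intermediate cells decreases.

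We thus reach a *core* $\{0,1,2\}$ whose union is star-shaped and meets $\partial\Omega$ in one segment near the midpoint of $E$. It has a single gap, which is anchored.

Call an active vertex *admissible* unless it is interior and has two core cells. We make moves only at admissible vertices. Each leading cell then touches a vertical side or is joined to one by a chain of earlier leading cells.

Suppose a leading cell $i$ had two core parents $j,k$. Draw a simple closed curve through $V_i,V_j,V_k$ that crosses their three common edges once each. It separates the ends of the path of $i$ from the vertex at which the move was made. The ends lie on $\partial\Omega$ or in anchored gaps. The vertex is joined to $\partial\Omega$ by earlier leading cells. Both are therefore outside the curve, a contradiction. This proves (b).

If a front contains a core edge, it has an admissible vertex in a core cell: either an end on $E$ or a transition to a noncore cell. Hence a gap without admissible vertices has no active vertices, and (c) holds once no move is possible.

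For (d), let $V_*$ be a cell containing the midpoint of a nonvertical side $E_*$. First make moves only at vertices outside $V_*$, for as long as possible. The cell $V_*$ is anchored, so it is never buried. Let $R$ be its gap at the end of this stage.

The front of $R$ has no core edges, and all its active vertices lie in $V_*$. It therefore has diameter less than $3\delta$, and its ends cut off an arc of $\partial\Omega$ of length $O(\delta)$. If this arc contained the boundary segment of the core, its ends would be admissible vertices on $E$. So it contains the midpoint of $E_*$, and $R$ meets $\partial\Omega$ only in the relative interior of $E_*$.

All remaining moves take place in $R$. They exhaust $R$, since it contains no corner and hence no pocket. The last cell satisfies (d). ∎

**Flattening.** For a pocket $R$, let $\Delta_R$ be the determinant of equations (2.2)–(2.3) for $i\in R$, with $g=0$ on the root. Suppose that $K=\{0,\dots,N\}$ has been built by moves, from one cell or from a core. Suppose also that the remaining gaps under consideration are pockets with $\Delta_R\not\equiv0$.

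Put $E$ on the $y$-axis and set
$$z_i=(t_i,h_i),\qquad h_0=0,\qquad h_i=\varepsilon^{N+1-i}\quad(1\le i\le N),$$
with distinct $t_i$. Choose the origin on the $y$-axis generically. Then, for all but finitely many values of a root's abscissa $t_k$, we can fix the generators of its pockets so that their vertices are defined and $\Delta_R\ne0$ at $z_k=(t_k,0)$.

Let $\varepsilon\to0$, and view cell $i\ge1$ in the coordinates $(x,Y)=(x,h_iy)$. Its bisector with a cell $j<i$ tends to the line
$$Y=u_j(x):=\tfrac12t_i^2-t_ix+t_jx-\tfrac12t_j^2 .$$
The bisector equations give the following limits for its vertices.

- A vertex shared with $j,k<i$ tends to the point of this line with $x=(t_j+t_k)/2$.
- A vertex shared with $j<i$ on a vertical side $x=x_0$ tends to $(x_0,u_j(x_0))$.
- Every other vertex tends to a point with $Y=0$. In particular, a free end with parent $j$ tends to $((t_i+t_j)/2,0)$.

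Suppose the equations under consideration have a nonzero solution for every small $\varepsilon$. Express $g_i$ in the coordinates of cell $i$, using those of cell $1$ for $g_0$ and the original coordinates in pockets. Normalize the largest coefficient to have modulus $1$ and pass to a convergent subsequence. For $i\in K$ denote the limit by $\gamma_i(x,Y)$, and put
$$\varphi_i(x)=\gamma_i(x,0)=A_i+B_ix .$$

On an edge shared with a later cell or with a pocket, $g_j$ tends to $\varphi_j$. The only exception is $g_0$ on $F_{01}$. Multiply (2.2) by $h_i$, and the two components of (2.3) by $h_i$ and $h_i^2$. By (3.1), edges shared with later cells or pockets drop out. With $t=t_i$ we obtain
$$\int(x-t)D\,dx=\int uD\,dx=\int u\,\gamma_i(x,u/2)\,dx=0,\qquad D=\gamma_i(x,u)-\varphi .\tag{3.2}$$
These are oriented integrals along the limiting path of $i$, with $u=u_j$ and $\varphi=\varphi_j$ on the edge facing $j$. For $i=1$, read $\gamma_0(x,u)$ for $\varphi$. Finally, define
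$$S_i=\int D\,dx .$$

**Lemma 3.3.** *Fix $t_j$ and $\varphi_j$ for $j<i$. For large $|t|$, system (3.2) has a unique affine solution $\gamma_i$, with the following behavior as $|t|\to\infty$.*

(a) *If $i$ has one parent $j$ and its path ends on the side $x=x_0$, then*
$$B_i=2B_j+\frac{6\varphi_j(x_0)}t+O(t^{-2}),\qquad A_i=-\frac{B_jt}2+O(1).$$

(b) *If its path runs from parent $j$ to parent $k$, and $W=(t_k-t_j)/2$, then*
$$B_i=\frac{(B_k-B_j)t}{2W}+O(1),\qquad A_i=-\frac{B_it}2+O(t),\qquad S_i=-\frac{W(B_j+B_k)}{12}\,t+O(1).$$

*Proof.* In the coordinates $(x,\,Y-t^2/2+tx)$, only the free ends of the path depend on $t$. The path is therefore the sum of a *principal path* along the parents' lines and a fixed loop. In case (a) the loop is closed by a vertical segment. On the loop, $\oint dx=\oint x\,dx=0$ and $\oint u\,dx=O(1)$.

Let $\|\varphi\|$ be the largest modulus of a coefficient of the data. Suppose that $\eta\ge\|\varphi\|$ and that, on the loop, $\gamma_i$ is within $O(\eta)$ of a constant of size $O(t\eta)$. Then the loop contributes $O(\eta)$ to $S_i$. It contributes $O(t\eta)$, $O(t^2\eta)$ and $O(t\eta)$ to the three integrals in (3.2), the last by Green's formula.

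On the principal path we use
$$\int fg\,dx=\frac L6\big[f_0(2g_0+g_1)+f_1(g_0+2g_1)\big],\tag{3.3}$$
valid for affine functions with end values $f_0,f_1$ and $g_0,g_1$ on an interval of signed length $L$.

(a) Translate so that $x_0=0$, and put $b=(t+t_j)/2$. Let $e,D_0,D_b$ be the values of $\gamma_i-\varphi_j$ at $(0,0)$, $(0,u_j(0))$, $(b,0)$. The loop estimates hold with
$$\eta=\|\varphi\|+(|D_0|+|D_b|)/|t|+|e|/t^2 .$$
The second equation gives $2D_0+D_b=O(\eta/t)$, and the first then gives $D_0+2D_b=O(\eta/t)$. The third gives $e=-3\varphi_j(b/3)+O(\eta/t)$.

Hence $\eta=O(\|\varphi\|)$ for large $|t|$. The homogeneous system has only the zero solution, which proves unique solvability. The expansions follow from $B_i=B_j+(D_b-e)/b$ and $A_i=A_j+e$.

(b) The principal path has vertices with abscissas
$$a=\frac{t+t_j}2,\qquad p=\frac{t_j+t_k}2,\qquad b=\frac{t+t_k}2 .$$
Its signed lengths $L=p-a$ and $L'=b-p$ satisfy $L+L'=W$. Let $\gamma_a,\gamma_p,\gamma_b$ be the values of $\gamma_i$ at these vertices. The loop estimates hold with
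$$\eta=\|\varphi\|+\max(|\gamma_a|,|\gamma_p|,|\gamma_b|)/|t| .$$

Put $\beta=\varphi_j(p)-\varphi_k(p)$. The end values of $D$ are $D_a,D_p$ on the first edge and $D_p+\beta,D_b$ on the second. The second equation of (3.2) gives
$$L(D_a+2D_p)+L'(D_b+2D_p+2\beta)=O(\eta).$$
Since $a-t=-L'$ and $b-t=L$, the first equation then gives $LL'(2D_b-2D_a+\beta)=O(t\eta)$. Together with the third equation, this yields
$$D_b-D_a=-\frac\beta2+O(\eta/t),\qquad W(D_a+2D_p)=-\frac32L'\beta+O(\eta),\qquad \gamma_a+\gamma_p+\gamma_b=O(\eta/t).$$

It follows that $\gamma_a,\gamma_p,\gamma_b=O(t\|\varphi\|)$ and $\eta=O(\|\varphi\|)$, which again gives unique solvability. The formulas for $B_i$ and $A_i$ follow from $WB_i=\gamma_b-\gamma_a$ and $A_i=\gamma_a-aB_i$. The three relations also give $2D_a+D_p=-(B_j+B_k)t/2+O(1)$, and so
$$S_i=\frac W2(D_a+D_p)+\frac{L'\beta}4+O(1)=-\frac{W(B_j+B_k)}{12}\,t+O(1).\qquad∎$$

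**Lemma 3.4.** *For every pocket $R$ we have $\Delta_R\not\equiv0$.*

*Proof.* Use induction on the size of $R$. Take for $E$ a side containing an end of its front, so that this end is active. The pocket is anchored because it contains a corner. Starting from the root as cell $0$, make moves in $R$ until no active vertex remains there. The remaining gaps in $R$ are smaller pockets.

Suppose $\Delta_R\equiv0$, and flatten with $g_0=0$, choosing the $|t_i|$ successively large. Lemma 3.3 gives $\gamma_1=\dots=\gamma_N=0$. The limit then vanishes on the smaller pockets as well, contradicting the normalization. ∎

### 3.2. Nondegeneracy on polygons

**Theorem 3.5.** *Let Assumption 3.1 hold. Then $DT$ is nonsingular at almost every fine configuration.*

*Proof.* There are finitely many combinatorial types, so it suffices to show that the rational function $\Delta$ of a fine type is not identically zero. Suppose it is, and flatten the set $K$ of Lemma 3.2. Lemma 3.4 supplies the hypothesis on the pockets. Fix distinct positive $t_0,t_1$ and a large $t_2$, avoiding the finitely many excluded values. The other $t_i$ are chosen in Step 2.

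STEP 1: *The core.* Cells $0$ and $1$ have the same limiting triangle, with opposite orientations. On their common edge, $x-t_1$ and $Y$ span the affine functions, so (3.2) gives $\gamma_0=\gamma_1$ there. By (2.2), both functions also vanish at the centroid of the triangle. Thus $\gamma_0=\gamma_1$, and this function is determined by $\varphi:=\varphi_0=\varphi_1$.

Take the scalar product of (2.3) for cell $0$ with $z_1-z_0$, and subtract the same product for cell $1$. The terms on $F_{01}$ cancel exactly. Multiplying by $h_2$ and passing to the limit gives
$$\int\chi D\,dx=0$$
along the two-edge path of cell $2$. Here $\chi=x-t_0$ on the edge facing $0$ and $\chi=t_1-x$ on the edge facing $1$.

These two expressions agree at the common vertex, so $\chi$ extends to an affine function of $(x,Y)$. Its value at $(t_2,0)$ is
$$\frac{(t_1-t_2)(t_2-t_0)}{t_1-t_0}\ne0 .$$
By (3.2), $D$ is therefore orthogonal along the path to all affine functions.

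The function $D=\gamma_2-\varphi$ is itself affine. If the two edges have signed lengths $L,L'$, then by (3.3) the Gram determinant in the nodal basis is $LL'(L+L')/36$. This is nonzero for our choice of $t_0,t_1,t_2$, whether or not the path ends on $E$. Hence $\gamma_2=\varphi$.

The last equation of (3.2) now gives $\varphi=B(x-\zeta)$, where $\zeta=\int xu\,dx/\int u\,dx$. We have $\zeta=t_2/3+O(1)$ if both ends of the path are free, and $\zeta=t_2/6+O(1)$ otherwise. In particular, $\zeta$ is not the abscissa of a vertical side.

STEP 2: *Choice of the remaining abscissas.* Start from $\varphi_0=\varphi_1=\varphi_2=x-\zeta$, and solve (3.2) successively with each $|t_i|$ large. We can ensure that for every leading cell $i$:

- $B_i$ is positive and differs from the slopes of the core and of all earlier leading cells;
- $\varphi_i$ does not vanish at the abscissa of a vertical side.

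Indeed, the parents of $i$ are core or leading cells. With one parent, Lemma 3.3(a) shows that $B_i\to2B_j>0$ with a nonzero term of order $1/t$, and that $|A_i|\to\infty$. With two parents, $B_j\ne B_k$ by Lemma 3.2(b). We then choose the sign of $t$ so that $B_i\to+\infty$, and $A_i$ has order $t^2$.

The limit of the normalized solutions is $B$ times the solution just constructed, extended uniquely to the pockets. Since this limit is nonzero, $B\ne0$, and we may divide by $B$.

STEP 3: *The contradiction.* Sum the vertical components of (2.3) over $K$. By (3.1), an edge inside $K$ contributes
$$(h_j-h_i)\langle g_i-g_j\rangle_{ij}=-\int_{F_{ij}}(g_i-g_j)\,dx .$$
In the limit we obtain
$$\sum_{i=1}^NS_i=\sum_{k\in K,\ j\notin K}\langle y\,(\varphi_k-g_j)\rangle_{kj}.\tag{3.4}$$

By Lemma 3.2(d), cell $N$ is not a root, so $S_N$ is the only term of (3.4) that depends on $t_N$. This cell has two parents with positive slopes, so $|S_N|\to\infty$ as $|t_N|\to\infty$ by Lemma 3.3(b). A sufficiently large choice of $|t_N|$ therefore violates (3.4). ∎

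### 3.3. Some lemmas for Gaussian mixtures

Let Assumption 3.2 hold, with $n\ge3$, and put $r=\min(d,n-1)\ge2$. Take $Z$ in general position: any $d+1$ or fewer generators are affinely independent, and no $d+2$ are cospherical.

A nonempty face $F=F_\sigma=\bigcap_{i\in\sigma}V_i$ has codimension $|\sigma|-1$. Call $r+1-|\sigma|$ its *level*. Cells have level $r$, facets have level $r-1$, and faces of level $0$ are affine subspaces.

Normalize the restriction of $\rho_\alpha$ to $\operatorname{aff}F$ to a probability density, and let $\pi_{F,\alpha}$ be the probability of $F$. Let $F'$ be a facet of $F$. In coordinates on $\operatorname{aff}F$ that make this density standard normal, let $s_{FF',\alpha}$ be the signed distance from the mean to $\operatorname{aff}F'$, positive when the mean is on the side of $F$.

**Lemma 3.6.** *Each $s_{FF',\alpha}$ is a nonconstant affine function of a common translation of the generators. The squares $s_{FF',\alpha}^2$ are distinct rational functions of $Z$, apart from the identities $s_{V_iF_{ij},\alpha}=-s_{V_jF_{ij},\alpha}$.*

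*Proof.* Write $F'=F_\sigma$ and $F=F_{\sigma\setminus j}$, and let $x_F$ be the conditional mean on $\operatorname{aff}F$. For any $i\in\sigma\setminus j$,
$$s=\frac{|x_F-z_j|^2-|x_F-z_i|^2}{2\nu},$$
where $\nu^2$ is the conditional variance of $(z_j-z_i)\cdot x$. Thus $s^2$ is rational. Under translation $s$ is affine. Its gradient spans the line in the direction space of $\operatorname{aff}z_\sigma$ that is $\Sigma_\alpha$-orthogonal to the directions of $\operatorname{aff}z_{\sigma\setminus j}$.

As a function of $z_j$, the numerator vanishes on the sphere with center $x_F$ through all the other points of $z_\sigma$. So $s^2$ depends on exactly the generators in $\sigma$, and it determines $\sigma$.

Suppose $|\sigma|\ge3$. The gradient line does not change when $z_j$ moves within $\operatorname{aff}z_\sigma$. The line belonging to another index $j'$ and any component $\beta$ must change, since it stays $\Sigma_\beta$-orthogonal to $z_j-z_i$ for $i\in\sigma\setminus\{j,j'\}$. Thus $j$ is determined too.

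Finally, $s^2$ determines $x_F$ and $\nu^2$, and hence the conditional law on a generic flat of dimension $\dim F\ge1$. Two Gaussian densities with the same conditional laws on all such flats have constant ratio, and so are equal. ∎

For almost every $Z$ we can therefore choose a vector $e$ such that, along $Z+\tau e$, the functions $s$ are nonconstant, affine in $\tau$, and distinct up to sign, with the stated exception. Fix such $Z$ and $e$.

Let $\Phi$ be the standard normal distribution function. The flux through the facets of $F$ gives
$$\frac{d}{d\tau}\pi_{F,\alpha}=\sum_{F'}\pi_{F',\alpha}\,\frac d{d\tau}\Phi(s_{FF',\alpha}).\tag{3.5}$$
Since $\pi=1$ at level $0$, all these functions are entire in $\tau$.

Let $\mathbb E_0$ be the field generated over $\mathbb C(\tau)$ by exponentials of polynomials of degree at most two. Obtain $\mathbb E_k$ from $\mathbb E_{k-1}$ by adjoining the $\pi_{F,\alpha}$ of level $k$. We use two classical results.

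- **Ostrowski's theorem** (see [8]). If meromorphic functions with derivatives in a differential field $\mathbb E\supset\mathbb C$ are algebraically dependent over $\mathbb E$, then a nontrivial constant linear combination of them lies in $\mathbb E$.
- **Liouville's theorem** (see [17]). If the $f_l$ are rational and the $q_l$ are nonconstant polynomials with nonconstant differences, then $\sum f_le^{q_l}$ has an elementary primitive only if each term does. The function $e^{-\tau^2}$ has none.

In particular, if the $s_l$ are nonconstant affine functions, distinct up to sign, then no nontrivial constant combination of the $\Phi(s_l)$ lies in $\mathbb E_0$.

**Lemma 3.7.** *Omit one cell. The remaining functions $\pi_{F,\alpha}$ of positive level are algebraically independent over $\mathbb E_0$.*

*Proof.* We show by induction that those of level $k$ are independent over $\mathbb E_{k-1}$. For $k<r$ we also prove:

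$(*_k)$ Every $\Psi\in\mathbb E_k$ with $\Psi'\in\mathbb E_0$ is an element of $\mathbb E_0$ plus a constant combination of the $\pi$ of level $1$.

Once independence holds at level $k$, the partial derivatives of $\mathbb E_k$ with respect to the $\pi$ of level $k$ are defined. They commute with $d/d\tau$ by (3.5). For $\Psi$ as in $(*_k)$ these partial derivatives are constants, so
$$\Psi=\sum_{F\text{ of level }k,\ \alpha}\kappa_{F,\alpha}\pi_{F,\alpha}+\Psi_1,\qquad \Psi_1\in\mathbb E_{k-1}.\tag{3.6}$$

At level $1$ we have $\pi_{F,\alpha}=\sum_{F'}\Phi(s_{FF',\alpha})+\text{const}$. The two classical theorems give independence, and (3.6) gives $(*_1)$.

Let $k\ge2$, and consider any expression (3.6) with derivative in $\mathbb E_0$. Differentiate it in $\tau$, and then with respect to one $\pi_{F',\alpha}$ of level $k-1$. Integrating again in $\tau$ shows that
$$\sum_{F\supset F'}\kappa_{F,\alpha}\Phi(s_{FF',\alpha})\in\mathbb E_{k-1}.$$
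By $(*_{k-1})$, Lemma 3.6 and Liouville's theorem, all these coefficients vanish if $k<r$. If $k=r$, they agree on adjacent cells, and so vanish because one cell is omitted. Ostrowski's theorem now gives independence at level $k$. For $k<r$, $(*_k)$ follows from (3.6) and $(*_{k-1})$. ∎

For a polynomial $f$, repeated integration by parts gives
$$\int_Ff\rho_\alpha=\pi_{F,\alpha}\int_{\operatorname{aff}F}f\rho_\alpha+\big(\text{an }\mathbb E_0\text{-linear combination of the }\pi\text{ of lower level}\big).\tag{3.7}$$

Place the origin at $\mu_1$. The first component contributes to $P_i$ the vector
$$\Big(\Sigma_1\sum_j\omega_{ij}(z_i-z_j),\ q_i\Big),\qquad \omega_{ij}=\frac{w_1}{|z_i-z_j|}\int_{F_{ij}}\rho_1,\qquad q_i=w_1\pi_{V_i,1}.\tag{3.8}$$
By Lemma 3.7, the $\omega_{ij}$ and $q_1,\dots,q_{n-1}$ are algebraically independent over the field generated by $\mathbb E_{r-2}$ and the probabilities of the other components.

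To prove that a rational expression in the moments is not identically zero in $\tau$, we may therefore **assign arbitrary values to these variables** and find one assignment for which the expression is nonzero at $\tau=0$. Its numerator is real analytic in the translation vector, so the expression is then nonzero at almost every translate of $Z$. If this holds for almost every $Z$, Fubini's theorem shows that it is nonzero almost everywhere.

### 3.4. Nondegeneracy for Gaussian mixtures

We use the following elementary fact. If $g_i-g_j$ vanishes on the bisector of $z_i,z_j$, then it equals $\lambda_{ij}(a_i-a_j)$, and the three multipliers around a nondegenerate triangle agree. If this holds for all edges of a simplex, or of two simplices sharing an edge, then
$$g_i=\ell+\lambda a_i\tag{3.9}$$
for one affine function $\ell$ and one scalar $\lambda$.

**Theorem 3.8.** *Let Assumption 3.2 hold. If $n\ge d+2$, then $DT$ is nonsingular almost everywhere. For every $n$, the preimage under $T$ of a saturated null set is null.*

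*Proof.* CASE 1: $n\ge d+2$. By (3.7), the coefficients of (2.2)–(2.3) are affine in the free variables. It suffices to show that the determinant of their linear parts is not the zero polynomial. In that system $P_i$ is given by (3.8) with $\sum q_i=0$. The functional $\langle\cdot\rangle_{ij}$ is $\omega_{ij}$ times the Gaussian expectation on the whole bisector.

First consider only the $d+2$ vertices of two adjacent Delaunay simplices, with $\omega_{ij}=1$ on their edges. Equation (2.3) says that
$$Q(f,g)=\sum_i\xi_if_i(z_i)$$
for every tuple $f$ of affine functions, where $\xi_i=\sum_j\langle g_i-g_j\rangle_{ij}$. Taking $f_i=\ell+\lambda a_i$ gives $\sum\xi_i(1,z_i,|z_i|^2)=0$. The points are not cospherical, so $\xi=0$. Hence $Q(g,g)=0$, and $g$ has the form (3.9).

The first components of the vectors (3.8) span $\mathbb R^d$ and sum to zero. We can therefore choose small $q_i$ with sum zero so that the $P_i$ span $\mathbb R^{d+1}$. Also,
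$$\sum_ia_i[P_i]=\sum_{i<j}\omega_{ij}(z_i-z_j)\cdot\Sigma_1(z_i-z_j)-\tfrac12\sum_iq_i|z_i|^2>0 .$$
Summing (2.2) gives $\lambda=0$, and then $\ell=0$. This subsystem is nonsingular.

Now adjoin the other cells one at a time. Give a new cell $i$ the value $q_i=0$ and a single weight $\omega_{ij}=\eta$, where $j$ is a neighbor already present. Divide its equations by $\eta$ and let $\eta\to0$. The system becomes block triangular.

In the new diagonal block, (2.3) forces $g_i=\lambda(a_i-a_j)$, because the components of $x-z_i$ span the affine functions on the bisector. Equation (2.2) then reads $\lambda(z_i-z_j)\cdot\Sigma_1(z_i-z_j)=0$, so $\lambda=0$. The enlarged system is thus nonsingular for small $\eta$.

Hence $DT$ is nonsingular almost everywhere. By the inverse function theorem, all null sets have null preimages.

CASE 2: $n\le d+1$. Let $\mathcal U$ be the set of affinely independent configurations. For $Z\in\mathcal U$, let $\mathcal V(Z)$ be the tuple $(a_i)$ modulo a common affine function and positive scaling. It lies in a sphere of dimension $(n-1)(d+1)-1$, and $T$ factors through $\mathcal V$.

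The kernel of $D\mathcal V$ consists of the velocities for which $f_i=v_i\cdot(x-z_i)$ has the form (3.9). These are
$$v_i=\lambda(z_i-o)+w,\qquad w\perp\operatorname{aff}Z,\tag{3.10}$$
where $o\in\operatorname{aff}Z$ is the circumcenter. The kernel has dimension $d+2-n$, so $\mathcal V$ is a submersion.

Suppose that $T(Z)\in\mathcal U$, and now let $o=\sum b_ic_i$, with $\sum b_i=1$, be the circumcenter of the centroids. We claim that $\mathcal V\circ T$ is a submersion at $Z$ whenever
$$\Theta:=\sum_ib_ia_i(c_i)-\sum_im_ia_i(o)\ne0 .$$

Let $v$ lie in the kernel of its derivative. By (3.10), $\dot c_i=\lambda(c_i-o)+w$. The identity $\sum\dot P_i=0$ forces $w=0$ and
$$\dot P_i=\lambda\big(b_i(c_i,1)-m_i(o,1)\big).$$
By (2.1), $0=\sum a_i[\dot P_i]=\lambda\Theta$. So $\dot P=0$, and hence $Q(f,f)=0$. By (3.9), $v\in\ker D\mathcal V$, which proves the claim.

For $n=2$ the centroids are distinct, and $2\Theta=m_2(a_1-a_2)(c_1)-m_1(a_1-a_2)(c_2)>0$.

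For $n\ge3$ we use the free variables. Prescribe arbitrary positive masses $m_i$ with sum $1$, set $\omega_{ij}=\theta m_im_j$, and let $\theta\to\infty$. With $\bar z=\sum m_iz_i$, formula (3.8) gives $c_i/\theta\to\Sigma_1(z_i-\bar z)$. These limits are affinely independent. Since $\Theta$ is unchanged when a common affine function is added to the $a_i$,
$$\frac\Theta\theta\to\sum_ib_i^*\,(z_i-\bar z)\cdot\Sigma_1(z_i-\bar z).$$
Here $b^*$ gives the circumcenter of the points $\Sigma_1z_i$ and does not depend on the masses. The limit is a quadratic function of $\bar z$ with positive definite leading part, so it is not identically zero.

Thus $\mathcal V\circ T$ is defined and is a submersion almost everywhere. Let $W=U\cap T^{-1}(A)$ be null. In charts of $U\cap\mathcal U$ where $\mathcal V$ is a coordinate projection, $W$ is a union of fibers. By Fubini's theorem $\mathcal V(W\cap\mathcal U)$ is null. Its preimage under $\mathcal V\circ T$ is null and contains $T^{-1}(W)$ up to a null set. ∎

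### 3.5. Main result

**Theorem 3.9** (Avoidance of strict saddles).

(1) *Let Assumption 3.2 hold. For almost every $Z^0$, the Lloyd iterates converge to a stable CVT.*

(2) *Let Assumption 3.1 hold. There is $\varepsilon_0>0$, depending only on $\Omega$, such that for every $n$ and almost every $Z^0$ with $\mathcal G(Z^0)<\varepsilon_0$, the Lloyd iterates converge to a stable CVT.*

(3) *Let $\rho$ be continuous and positive on a convex polygon. For every $t\ge0$ outside a countable set, the density $\rho+t$ has the following property. There is $\varepsilon_0>0$ such that, for every $n$, the configurations with energy below $\varepsilon_0$ whose iterates converge to a strict saddle form a null set.*

*Proof.* For (1), every orbit converges to a CVT by Appendix A. Theorem 3.8 and Lemma 2.2 exclude strict saddles for almost every $Z^0$.

On a polygon, a cell of diameter at least $\delta$ contains a point $x$ at distance at least $\delta/2$ from all generators. The energy is then at least $(\delta/4)^2$ times the mass of $B(x,\delta/4)\cap\Omega$. Hence, for some $\varepsilon_0>0$ independent of $n$, the set $O=\{\mathcal G<\varepsilon_0\}$ contains only fine configurations. It is open, and it is invariant because the Lloyd map does not increase the energy.

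For (2), apply Theorem 3.5 and Lemma 2.2 on $O$. Convergence to a single CVT follows from [15, Theorem 2.3], which covers globally subanalytic densities with compact convex support.

For (3), the determinant $\Delta_t(Z)$ for the density $\rho+t$ is a polynomial in $t$ of degree at most $3n$. Its coefficient of $t^{3n}$ is the determinant for the constant density. By Theorem 3.5, almost every fine $Z$ belongs to at most $3n$ of the sets
$$N_t=\{Z\text{ fine}:\Delta_t(Z)=0\}.$$
The configuration space has finite measure, so only countably many $N_t$ have positive measure. Discard these values of $t$ for all $n$ and apply Lemma 2.2. ∎

**Remark 3.1.** Suppose the generators in (2) are sampled independently and uniformly. Covering $\Omega$ by a fixed finite family of small sets shows that $\mathcal G(Z^0)<\varepsilon_0$ with probability at least $1-Ce^{-cn}$, where $C,c>0$ depend only on $\Omega$. With at least this probability, the iteration converges to a stable CVT.

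## 4. Conclusions and Open Questions

The Lloyd algorithm needs neither damping nor noise to avoid strict saddles for Gaussian mixtures in dimension at least two, or for the constant density on a convex polygon at low energy. If the Hessian at the resulting limit is nonsingular, that limit is a strict local minimizer. A stable CVT with singular Hessian may still fail to be a local minimizer, and our results do not exclude such limits.

Several questions remain. The flattening argument uses planar topology, and we have not proved the corresponding result for the constant density on polytopes of dimension three or more. Curved domains are also open, as are the nonconvex domains asked about in [5]. Removing the energy threshold would require following the lower-dimensional images of strip-like tessellations. Finally, we do not know whether the countable exceptional set in Theorem 3.9(3) can be nonempty.

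## Appendix A. Convergence for Gaussian mixtures

We check that, under Assumption 3.2, every orbit converges to a CVT. The scheme is that of [15], with two additions needed because the support is unbounded.

*Boundedness.* Let $N(x)=\min_\alpha|\Sigma_\alpha^{-1/2}x|$, and let $\|\cdot\|\le N$ be the norm whose unit ball is the convex hull of $\{N\le1\}$. Then
$$C^{-1}e^{-(N+C)^2/2}\le\rho\le Ce^{-(N-C)_+^2/2}.$$
For a convex cell $V$, a point $x\in V$ and $R\ge1$, we have $|V\cap B(x,R)|\le R^d|V\cap B(x,1)|$. Summing over the shells $k\le N-N(x)<k+1$ shows that the conditional mean of $N$ on $V$ is at most $N(x)+C$. Hence the centroid satisfies
$$\|c_V\|\le N(x)+C\qquad\text{for every }x\in V.\tag{A.1}$$

Let $R_1\le\dots\le R_n$ be the norms of the generators, and put $R_0=0$. By (A.1), the first $k$ generators have centroids of norm at most $C(R_k+1)$. Let $z$ be the next generator. The same holds for its centroid if $R_{k+1}\le C_1R_k$, where $C_1$ is a large fixed constant.

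Otherwise, choose $x$ with $N(x)\le\frac23\|z\|$ and $x\cdot z\ge\frac23|z|^2$, which is possible by the definition of the norm. Then $x\cdot z-|z|^2/2\ge|z|^2/6$, so $x$ is closer to $z$ than to any of the first $k$ generators. Apply (A.1) to a cell containing $x$.

In both cases the ordered norms after one step satisfy
$$R'_{k+1}\le\tfrac23R_{k+1}+C(R_k+1).$$
Induction on $k$ shows that the orbit is bounded.

By [14, Theorem 2.1(a)], generators stay uniformly separated along a bounded orbit for a density with convex support and finite second moment. The masses are therefore bounded below, and
$$\mathcal G(Z^k)-\mathcal G(Z^{k+1})\ge\sum_im_i|z_i^{k+1}-z_i^k|^2\ge c\,|\nabla\mathcal G(Z^k)|\,|Z^{k+1}-Z^k|.\tag{A.2}$$

*Definability.* The Pfaffian closure of the real exponential field is o-minimal. It contains every smooth function on a connected definable open set whose gradient is definable [18].

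The configurations in general position form finitely many semialgebraic components. On each of them, a derivative of $\pi_{F,\alpha}$ with respect to $Z$ is a sum of Gaussian integrals of affine functions over the facets of $F$. The integration by parts in (3.7) expresses these integrals through the $\pi$ of lower level, with definable coefficients. By induction on the level, all the $\pi$ are definable. So is $\mathcal G$, first in general position and then everywhere by continuity.

Thus $\mathcal G$ satisfies the Kurdyka–Łojasiewicz inequality [9]. For such a function, a descent sequence satisfying (A.2) and staying in a compact subset of the domain converges [1, Theorem 3.4]. By continuity of $T$, the limit is a CVT. ∎
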